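# Boundary Stability and the Cross-Validated Comparison of Tied Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability is used to choose between classifiers whose cross-validation errors cannot be told apart. When two classifiers estimate the same optimal boundary, however, the usual root-$n$ theory for the difference of their errors is degenerate. We show that stability of the decision boundaries is enough to calibrate this comparison. Suppose that resampling a few training points changes labels only in a band of probability $\varepsilon_n$. For two classifiers of similar accuracy, the centered cross-validated McNemar statistic is then asymptotically standard normal once they disagree on many more than $(1+n\varepsilon_n)^2$ observations. This holds for arbitrary procedures and any number of folds, the variance may remain random, and the threshold is sharp. The proof rests on a degree identity on the discrete cube. For tied large-margin classifiers, including the support vector machine, the error difference has a mixed normal limit at the rate $n^{-3/4}$, and perturbation resampling is inconsistent. Cross-validation chooses between them by a fair coin that is asymptotically independent of the fitted boundaries. For Gaussian classes, a stability-based rule finds the more accurate one with probability tending to one.

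## 1 Introduction

A classifier is usually chosen from several candidates by comparing estimates of the generalization error (GE). Sun, Cheng and Liu (2017) observed that these estimates are often indistinguishable, and proposed a selection in two stages. The first discards the candidates whose cross-validation (CV) error is significantly larger than the smallest one. The second picks the survivor with the least decision boundary instability (DBI). The test in the first stage relies on a root-$n$ normal limit and on perturbation resampling.

In large samples the second stage matters only if the first ends in a tie. The natural source of ties is that different losses estimate the same optimal boundary, as in the Gaussian example that motivates DBI. In this case the root-$n$ limit of the CV difference is the point mass at zero. We therefore ask what the first stage does at a tie, and whether the stability of the two boundaries suffices to make a valid test.

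Earlier work suggests a negative answer. The central limit theorems of Bayle et al. (2020), Austern and Zhou (2025) and Lei (2025) need the loss difference to be stable relative to its own variance. Bayle, Janson and Mackey (2026) showed that this can fail for two individually stable regression procedures, and observed severe undercoverage. Xu, Zheng and Yang (2026) derived limits for close competitors whose loss difference has a finite-dimensional profile. These limits are generally non-Gaussian, and require new critical values. Fava (2026) obtained normality under a locality condition, with a correction for the correlation between folds. For unrestricted algorithms, Du et al. (2026) determined how wrong the usual standard error can be.

In this article we show that the answer is positive for the misclassification error. The appropriate statistic is that of McNemar (1947), which Dietterich (1998) studied for a single test set, computed here from all the CV predictions. If a small change of the training data can relabel about $n\varepsilon_n$ observations, the test is valid once the classifiers disagree on many more than $(1+n\varepsilon_n)^2$ observations. An example shows that normality can fail at that order. For linear large-margin classifiers in fixed dimension, $n\varepsilon_n$ is below every power of $n$, while a tie produces about $\sqrt n$ disagreements.

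We then describe the tied case in detail. The CV difference is of order $n^{-3/4}$, with a mixed normal limit of the kind found by Kiefer (1967) for the remainder of a sample quantile. The GE difference is $O(n^{-1})$. Yang (2006) pointed out that the noise of a CV comparison is governed by the probability of disagreement and can swamp the GE difference. We show that the outcome of the comparison is in fact asymptotically independent of the two fitted boundaries. We also show that perturbation resampling inflates the limiting variance of five-fold CV by a factor above two.

Section 2 fixes the notation. Section 3 gives the general theorem and its sharpness, and Section 4 treats tied large-margin classifiers. Section 5 is a short discussion. All proofs are in the Appendix.

## 2 Large-Margin Classifiers and Their Comparison

Let $\mathcal D=(Z_1,\dots,Z_n)$ consist of independent copies of $Z=(X,Y)\sim P$, with $Y\in\{-1,1\}$. For $x\in\mathbb R^d$ write $\tilde x=(1,x^T)^T$ and $\theta=(b,w^T)^T$. A large-margin classifier is $\mathrm{sign}(\tilde x^T\hat\theta_L)$, where $\hat\theta_L$ minimizes

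$$O_{nL}(\theta)=\frac1n\sum_{i=1}^nL(Y_i\tilde X_i^T\theta)+\frac{\lambda_n}2|w|^2. \tag{1}$$

Here $\lambda_n\ge0$ is deterministic, and any measurable choice of minimizer is allowed. Examples of $L$ are the squared, exponential and logistic losses, and the LUM losses of Liu, Zhang and Wu (2011). The LUM loss with index $\gamma\in[0,1]$ is $1-u$ for $u\le\gamma$ and $(1-\gamma)^2/(u-2\gamma+1)$ for $u>\gamma$, so $\gamma=1$ gives the hinge loss. With $D(\theta)=P\{Y\ne\mathrm{sign}(\tilde X^T\theta)\}$, the GE is $D_{0L}=ED(\hat\theta_L)$. For two losses put $\Delta_{12}=D_{0L_2}-D_{0L_1}$.

The following notation applies to any two procedures. Split the indices into $K$ fixed folds of equal size, where $2\le K\le n$. Let $\hat c_{1i}(\cdot\,;\mathcal D)$ and $\hat c_{2i}(\cdot\,;\mathcal D)$ be the classifiers trained without the fold containing $i$. Their contrast is

$$h_i(z;\mathcal D)=1\{\hat c_{2i}(x;\mathcal D)\ne y\}-1\{\hat c_{1i}(x;\mathcal D)\ne y\}.$$

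We write $Ph_i$ for the integral over $z$ with $\mathcal D$ fixed, and $\tilde h_i=h_i-Ph_i$. Define

$$\hat\Delta=\frac1n\sum_ih_i(Z_i;\mathcal D),\qquad \Delta^\circ=\frac1n\sum_iPh_i,\qquad \hat N=\sum_ih_i(Z_i;\mathcal D)^2,\qquad V_n=\sum_iP\tilde h_i^2 .$$

Thus $\hat\Delta$ is the difference of the CV errors, and $\Delta^\circ$ is the difference of the true errors of the classifiers that were tested. The count $\hat N$ is the number of observations on which the two CV predictions disagree. McNemar's statistic is $n\hat\Delta/\sqrt{\hat N}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$, uniformly in any indices involved. For $F\subset\{1,\dots,n\}$, the sample $\mathcal D^F$ is $\mathcal D$ with the entries in $F$ replaced by new independent draws. The letters $c$ and $C$ denote positive constants.

## 3 Comparison under Boundary Stability

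### 3.1 Band Instability

The following measure depends on a classifier only through its labels. Like DBI, it is unaffected by rescaling the decision function.

**Definition 1** *A procedure $\hat c$ has band instability at most $\varepsilon_n$ if the following holds for every fixed $r$. There are jointly measurable sets $W_i(\mathcal D)$, each of probability at most $C_r\varepsilon_n$ under the law of $X$, such that for all $i$ and all $|F|\le r$, w.o.p.,*

$$X\in W_i(\mathcal D)\quad\text{or}\quad \hat c_i(X;\mathcal D^F)=\hat c_i(X;\mathcal D).$$

*Here $X$ is independent of $(\mathcal D,\mathcal D^F)$.*

The band may depend on the data and need not converge. For large-margin classifiers with fixed $P$ we use two conditions.

(L1) $X$ has a density $g$ with $g(x)\le Ce^{-c|x|^2}$.

(L2) $L$ is convex, its subgradients satisfy $|L'(u)|\le Ce^{C|u|}$, and $\lambda_n=o(n^{-1/2})$. The risk $\mathcal R_L(\theta)=EL(Y\tilde X^T\theta)$ has a minimizer $\theta_{0L}$ with $w_{0L}\neq0$. It is twice continuously differentiable near $\theta_{0L}$, with positive definite Hessian $H_L$ at that point.

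Condition (L2) asks for smoothness of the risk only, so the hinge loss is allowed.

**Proposition 1** *(i) Under (L1) and (L2), the classifier (1) has band instability at most $n^{\delta-1}$ for every $\delta>0$.*

*(ii) Let $X\mid Y\sim N(Y\mu,I_d)$, with $|\mu|>0$ fixed and $d=d_n\le n$. Fit (1) without an intercept, with a fixed $\lambda>0$ and a convex Lipschitz loss that has derivative $L'(0)<0$. Then the band instability is at most $n^{-1}(\sqrt d+\log n)\log n$.*

### 3.2 Validity of McNemar's Test

In the next theorem $P$, $K$ and the two procedures may all depend on $n$. Let $z_{\alpha}$ be the upper $\alpha$ quantile of $N(0,1)$.

**Theorem 1** *Suppose that both procedures have band instability at most $\varepsilon_n$, and that*

$$V_n/(1+n\varepsilon_n)^2\xrightarrow{P}\infty. \tag{2}$$

*(i) We have $n(\hat\Delta-\Delta^\circ)/\sqrt{V_n}\xrightarrow{d}N(0,1)$.*

*(ii) The interval $\hat\Delta\pm z_{\alpha/2}\sqrt{\hat N}/n$ covers $\Delta^\circ$ with probability at least $1-\alpha-o(1)$. If $\max_i|Ph_i|\xrightarrow{P}0$, then $\hat N/V_n\xrightarrow{P}1$ and the coverage tends to $1-\alpha$.*

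*(iii) Suppose that $V_n\le\bar v_n$ w.o.p. for constants $\bar v_n$. Let $\Xi_n(\mathcal D)$ be a statistic of fixed dimension with $\Xi_n\xrightarrow{d}\Xi$. Suppose that, w.o.p., resampling one observation changes $\Xi_n$ by at most a deterministic $o(\bar v_n^{-1/2})$. Then (i) holds jointly with $\Xi_n\xrightarrow{d}\Xi$, and the normal limit is independent of $\Xi$.*

No upper bound on $V_n$ is needed in (i) and (ii), and $V_n$ need not concentrate. By Proposition 1, any positive power of $n$ is enough for $V_n$ in fixed dimension. In the setting of Proposition 1(ii) it is enough that $V_n\gg(d+\log^2n)\log^2n$, that is, slightly more disagreements than dimensions.

Condition (2) cannot be weakened to $V_n\ge c(1+n\varepsilon_n)^2$ at any intermediate scale.

**Theorem 2** *Let $v_n\to\infty$ and $v_n=o(n)$. There are a distribution and two procedures with band instability at most $\varepsilon_n=\sqrt{v_n}/n$ for which leave-one-out CV has the following properties. For large $n$ we have $v_n/3\le V_n\le3v_n/2$, and $n(\hat\Delta-\Delta^\circ)/\sqrt{V_n}$ converges to a law with negative mean.*

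### 3.3 Relationship with Other Stability Conditions

A band of probability $\varepsilon_n$ bounds the loss stability of Bayle et al. (2020) by $O(\varepsilon_n)$, up to a negligible term. Applied through this bound, their theorem needs $EV_n\gg n\cdot n\varepsilon_n$. This is impossible when $n\varepsilon_n\ge1$, because $V_n\le n$. Condition (2) replaces $n\cdot n\varepsilon_n$ by $(1+n\varepsilon_n)^2$.

The gain comes from the band. For two CV terms to interact, each observation must affect the label of the other. Both must then lie in their bands, which has probability of order $\varepsilon_n^2$.

The more recent results also leave out the present case. Fava (2026) assumes a bounded moment of order above two for the standardized contrast, which fails when the probability of disagreement tends to zero. Xu et al. (2026) approximate the rescaled contrast by a combination of finitely many fixed functions. At a tie, the zero-one contrast lives on a shrinking random set and has no such form.

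## 4 Selection between Tied Classifiers

### 4.1 The Limit Law

Let $L_1$ and $L_2$ satisfy (L2), and index their quantities by $j=1,2$. The influence function of $\hat\beta_j=\hat\theta_j/|w_{0j}|$ is

$$\varphi_j(Z)=-|w_{0j}|^{-1}H_j^{-1}L_j'(Y\tilde X^T\theta_{0j})\,Y\tilde X .$$

Put $\Sigma_j=\mathrm{Var}(\varphi_j)$, and let $\Gamma,\Gamma_1,\Gamma_2,\dots$ be independent $N(0,\mathrm{Var}(\varphi_2-\varphi_1))$ vectors. We assume the following.

(L3) The vectors $\theta_{0j}/|w_{0j}|$ have a common value $\beta_0=(b_0,\nu^T)^T$. The function $p(x)=P(Y=1\mid X=x)$ has a bounded continuous gradient and equals $1/2$ on $\mathcal S=\{x:\tilde x^T\beta_0=0\}$. The density $g$ is continuous at almost every point of $\mathcal S$.

(L4) With $\|u\|_{\mathcal S}=\int_{\mathcal S}|\tilde x^Tu|\,g(x)\,dx$, we have $\|\Gamma\|_{\mathcal S}>0$ almost surely.

The measure on $\mathcal S$ is surface measure. Condition (L3) describes the tie, and (L4) says that the two fitted boundaries do not coincide to first order.

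**Theorem 3** *Assume (L1)–(L4). Let $K$ be fixed or let $K=n$, and define accordingly*

$$\mathcal V=\frac1{\sqrt K(K-1)}\sum_{k=1}^K\Big\|\sum_{l\le K,\ l\ne k}\Gamma_l\Big\|_{\mathcal S}\qquad\text{or}\qquad\mathcal V=\|\Gamma\|_{\mathcal S}.$$

*Then*

$$\Big(n^{3/4}(\hat\Delta-\Delta_{12}),\ \frac{\hat N}{\sqrt n},\ \frac{n\hat\Delta}{\sqrt{\hat N}}\Big)\xrightarrow{d}\big(\sqrt{\mathcal V}\,\xi,\ \mathcal V,\ \xi\big). \tag{3}$$

*The convergence is joint with that of $\sqrt n(\hat\beta_j-\beta_0)$, $j=1,2$, and $\xi\sim N(0,1)$ is independent of $\mathcal V$ and of those limits. Moreover,*

$$n\{D_{0j}-D(\beta_0)\}\to\int_{\mathcal S}\tilde x^T\Sigma_j\tilde x\ \partial_\nu p(x)\,g(x)\,dx. \tag{4}$$

McNemar's interval therefore has asymptotically exact coverage for the GE difference $\Delta_{12}$ itself. Since $\mathcal V$ is not constant, the first limit in (3) has kurtosis above three. No deterministic normalization can give a nondegenerate normal limit.

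### 4.2 Perturbation Resampling

Sun et al. (2017) refit (1) with independent $\mathrm{Exp}(1)$ weights $G_i$. Let $h$ and $h^*$ be the contrasts of the unweighted and the weighted full-sample fits. They approximate the law of $\mathcal W=\sqrt n(\hat\Delta-\Delta_{12})$ by the conditional law of

$$W^*=n^{-1/2}\sum_iG_i\Big\{h^*(Z_i)-\frac1n\sum_lh(Z_l)\Big\}.$$

**Theorem 4** *Assume (L1)–(L4), and let $K$ be fixed. Then $n^{1/4}W^*$ has an unconditional limit law. Its variance is at least $(1+\sqrt2)\sqrt{1-1/K}$ times the variance of the limit of $n^{1/4}\mathcal W$. In particular, the conditional law of $n^{1/4}W^*$ does not consistently estimate the law of $n^{1/4}\mathcal W$.*

For $K=5$ the factor exceeds $2.15$.

### 4.3 Selection Consistency

These results suggest the following version of the two-stage rule.

*Algorithm 1 (Two-Stage Selection with McNemar's Test)*

- Step 1. Select $L_1$ if $n\hat\Delta>z_{\alpha/2}\sqrt{\hat N}$, and select $L_2$ if $n\hat\Delta<-z_{\alpha/2}\sqrt{\hat N}$.
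- Step 2. Otherwise, select the loss with the smaller estimated DBI.

**Gaussian Example:** Let the classes be equally likely, with $X\mid Y\sim N(Y\mu,I_d)$, $d$ fixed and $a=|\mu|>0$. Let $X_{\mathcal S}$ be the projection of $X$ on the Bayes boundary. In this model the asymptotic form of DBI, formula (9) of Sun et al. (2017), is $B_j/n$ with $B_j=E(\tilde X_{\mathcal S}^T\Sigma_j\tilde X_{\mathcal S})$.

**Corollary 1** *In the Gaussian example, let $L_1$ and $L_2$ be any two distinct losses listed in Section 2. Let $\lambda_n=o(n^{-1/2})$, and let $K$ be as in Theorem 3. Then (L1)–(L4) hold, and*

$$n\{D_{0j}-D(\beta_0)\}\to\kappa B_j,\qquad \kappa=\frac{a\,e^{-a^2/2}}{2\sqrt{2\pi}} .$$

*Suppose that $B_1<B_2$ and that Step 2 uses consistent estimates of $B_1$ and $B_2$. The probability of selecting $L_2$ tends to a limit $\pi_2$, where*

- *$\pi_2=1/2$ for the rule that minimizes the CV error;*
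- *$\pi_2=\alpha/2$ for Algorithm 1 with fixed $\alpha$;*
- *$\pi_2=0$ for Algorithm 1 with $\alpha=\alpha_n\to0$.*

*In each case, $n$ times the excess GE of the selected classifier tends to $\kappa\{(1-\pi_2)B_1+\pi_2B_2\}$.*

The relation between excess error and boundary variance in this model goes back to Efron (1975). The corollary shows that CV asymptotically makes no use of this difference, while the stability stage recovers all of it.

## 5 Discussion

Under the misclassification loss, individual stability of two boundaries makes their comparison valid down to the threshold (2). At a tie the comparison is well calibrated, but it asymptotically carries no information on which fit is better. This gives a reason, in terms of accuracy alone, for breaking ties by stability.

Our results are asymptotic, and we give no rate for the normal approximation. Definition 1 is suited to global methods. It says little about the one-nearest-neighbor rule, for which a new training point can change labels anywhere. We have also not treated a data-driven choice of $\lambda_n$.

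## Appendix: Technical Details

### A.1. An Identity on the Cube

The next lemma is a discrete counterpart of the change of variables formula of Ramer (1974) and of the degree theorem on Wiener space (Üstünel and Zakai, 2000). Let $e_m$ denote the $m$th elementary symmetric polynomial, with $e_0=1$.

**Lemma 1** *Extend $f_1,\dots,f_n:\{-1,1\}^n\to\mathbb R$ multilinearly to $[-1,1]^n$, and put $J_F=(\partial f_i/\partial t_l)_{i,l\in F}$. Let $E_F$ average over independent $t_i$, uniform on $[-1,1]$ for $i\in F$ and uniform on $\{-1,1\}$ for $i\notin F$. For every $m\ge1$,*

$$\sum_{|F|\le m}E_F\big[\det(-J_F)\ e_{m-|F|}\big((t_if_i)_{i\notin F}\big)\big]=0,$$

*where the empty determinant is one.*

**Proof.** It suffices to show that, when all $|f_i|\le1$,

$$\sum_FE_F\Big[\det(-J_F)\prod_{i\notin F}(1+t_if_i)\Big]=1. \tag{A.1}$$

Indeed, we may then apply (A.1) to $sf$ for small $s$ and take the coefficient of $s^m$.

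Let $t(y)$ be the coordinatewise projection of $y\in\mathbb R^n$ onto $[-1,1]^n$, and put $\Phi(y)=y-t(y)-f(t(y))$. This map is Lipschitz and stays within a bounded distance of the identity, so its degree is one. For a Lipschitz map, the signs of the Jacobian at the preimages of almost every point add up to the degree (Fonseca and Gangbo, 1995, Chapter 5). The area formula then gives

$$\int1\{\Phi(y)\in[-1,1]^n\}\det\nabla\Phi(y)\,dy=2^n .$$

Consider the region in which $|y_i|<1$ exactly for $i\in F$, and the other coordinates have prescribed signs $t_i$. There, the columns of $\nabla\Phi$ indexed outside $F$ are the corresponding unit vectors, and $\det\nabla\Phi=\det(-J_F)$. For $i\in F$ the constraint $|\Phi_i|\le1$ is automatic. For $i\notin F$ it confines $|y_i|-1$ to an interval of length $1+t_if_i$. Integrating over the latter coordinates and summing over the regions gives (A.1). ∎

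### A.2. Moments of Stable Sums

Call functions $u_i(z;\mathcal D)$, $i\le n$, *admissible* if they satisfy the following two conditions. They are allowed to depend on the $i$th entry of $\mathcal D$.

(F1) For every $\mathcal D$ we have $Pu_i=0$, $\sum_iPu_i^2\le C$ and $|u_i|\le\tau_n$, where $0<\tau_n\to0$.

(F2) For each fixed $r$ there are functions $\omega_i(z;\mathcal D)\ge0$ with $\eta_n=\sup_{\mathcal D}\sum_iP\omega_i\to0$ such that, for $|F|\le r$, w.o.p.,

$$|u_i(\zeta;\mathcal D^F)-u_i(\zeta;\mathcal D)|\le\omega_i(\zeta;\mathcal D).$$

This is required when $\zeta$ is an independent draw from $P$, and also when $i\in F$ and $\zeta$ is the $i$th entry of $\mathcal D^F$.

Define the Hermite polynomials $\mathsf H_m$ by $\sum_ms^m\mathsf H_m(x,q)/m!=\exp(sx-s^2q/2)$.

**Lemma 2** *For admissible functions put $T=\sum_iu_i(Z_i;\mathcal D)$ and $q=\sum_iPu_i^2$. Every moment of $T$ is bounded in $n$, and $E\mathsf H_m(T,q)\to0$ for each $m\ge1$.*

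**Proof.** Write $y_i=u_i(Z_i;\mathcal D)$ and $Q=\sum_iy_i^2$, and assume $\tau_n\le1/4$. All variables below, and the number of index sets, are bounded by powers of $n$. The exceptional events in (F2) therefore contribute $o(1)$ in total. Constants may depend on $m$, and we take $r=2m$.

*Step 1: moments of $Q$.* Since $y_l^2\le1$, we have $Q^m\le C\sum_{1\le|I|\le m}\prod_{l\in I}y_l^2$. For given $I$, let $\mathcal D'$ be $\mathcal D$ with the entries in $I$ resampled. The pair $(\mathcal D',\mathcal D)$ has the law of $(\mathcal D,\mathcal D^I)$. Hence, w.o.p.,

$$y_l^2\le u_l(Z_l;\mathcal D')^2+2\tau_n\omega_l(Z_l;\mathcal D'),\qquad l\in I.$$

Given $\mathcal D'$, the $Z_l$ with $l\in I$ are independent with law $P$, and $\mathcal D'$ has the law of $\mathcal D$. So the term for $I$ has mean at most $E\prod_{l\in I}(Pu_l^2+2\tau_nP\omega_l)$, apart from the exceptional events. Summing over $I$ shows that $EQ^m$ is bounded, for every $m$.

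*Step 2: an exact expansion.* Take independent draws $U_i^+,U_i^-$ from $P$. For $\sigma\in\{-1,1\}^n$ let $\mathcal U^\sigma=(U_i^{\sigma_i})_{i\le n}$. Apply Lemma 1 to

$$f_i(\sigma)=u_i(U_i^+;\mathcal U^\sigma)-u_i(U_i^-;\mathcal U^\sigma)$$

and take expectations.

Fix $F$ and the signs $t_l$ for $l\notin F$. The unused draw $U_l^{-t_l}$ enters only the argument $t_lf_l$, and it does so through an additive term of conditional mean zero. Since $e_{m-|F|}$ is multilinear, these terms integrate out.

Rename $U_l^{t_l}$ as $Z_l$. For $\sigma\in\{-1,1\}^F$, let $\mathcal D_\sigma$ be $\mathcal D$ with $Z_i$ replaced by $U_i^{\sigma_i}$ for $i\in F$, where these $U_i^\pm$ are independent of $\mathcal D$. We obtain

$$Ee_m(y_1,\dots,y_n)=-\sum_{1\le|F|\le m}E\big[\det(-J_F)\,e_{m-|F|}\big((\bar y_l)_{l\notin F}\big)\big]. \tag{A.2}$$

Here $\bar y_l$ is a convex combination of the values $u_l(Z_l;\mathcal D_\sigma)$, and the expectation includes $(t_i)_{i\in F}$.

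*Step 3: the right side of (A.2).* For given $F$ define

$$d_i=\sum_{\pm}\max_{\sigma,\sigma'}|u_i(U_i^\pm;\mathcal D_\sigma)-u_i(U_i^\pm;\mathcal D_{\sigma'})|\quad(i\in F),\qquad d_l=\max_\sigma|u_l(Z_l;\mathcal D_\sigma)-y_l|\quad(l\notin F).$$

All of these are at most one. Each entry in row $i$ of $J_F$ is an average of half-differences of $f_i$ between vertices, so $|\det J_F|\le C\prod_{i\in F}d_i$.

Newton's identities give $|e_k(x)|\le C\{|\sum x_l|+(\sum x_l^2)^{1/2}\}^k$. We have $|\bar y_l-y_l|\le d_l$ and $m-|F|\le m-1$. With $A=1+|T|^{m-1}+Q^m$, it follows that

$$|e_{m-|F|}(\bar y)|\le CA+C\Big(\sum_{l\notin F}d_l\Big)^m\le CA+C\sum_{I\cap F=\emptyset,\ 1\le|I|\le m}\ \prod_{l\in I}d_l .$$

For the term with $A$, compare each $\mathcal D_\sigma$ with $\mathcal D$. The point $U_i^\pm$ is either the $i$th entry of $\mathcal D_\sigma$ or independent of both samples. So (F2) gives $d_i\le2\sum_\pm\omega_i(U_i^\pm;\mathcal D)$ w.o.p. Given $\mathcal D$, these bounds are independent and $A$ is fixed. Therefore

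$$\sum_{1\le|F|\le m}E\Big[A\prod_{i\in F}d_i\Big]\le C\eta_nEA+o(1).$$

For the term with $I$, compare $\mathcal D$ and each $\mathcal D_\sigma$ with the sample $\mathcal D'$ of Step 1. They arise from $\mathcal D'$ by resampling $I$ and $F\cup I$, respectively. So, w.o.p.,

$$d_l\le2\omega_l(Z_l;\mathcal D')\quad(l\in I),\qquad d_i\le2\sum_\pm\omega_i(U_i^\pm;\mathcal D')\quad(i\in F).$$

Given $\mathcal D'$, all these bounds are independent. Their product has mean at most $CE\prod_{i\in F\cup I}P\omega_i(\cdot\,;\mathcal D)$, and the sum of these means over $F$ and $I$ is $O(\eta_n)$. Together with Step 1, this gives

$$|Ee_m(y_1,\dots,y_n)|\le o(1)\,(1+E|T|^{m-1}). \tag{A.3}$$

*Step 4: conclusion.* Put $p_k=\sum_iy_i^k$, so that $|p_k|\le\tau_nQ$ for $k\ge3$. The formal identity $\prod_i(1+sy_i)=\exp\{\sum_k(-1)^{k-1}s^kp_k/k\}$ gives

$$|m!\,e_m(y)-\mathsf H_m(T,Q)|\le C\tau_n(1+|T|)^{(m-3)_+}(1+Q)^m. \tag{A.4}$$

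For even $m$, the polynomial $\mathsf H_m(T,Q)-T^m$ has degree $m-2$ in $T$. By (A.3), (A.4), Step 1 and Hölder's inequality, $ET^m\le C+C(ET^m)^{(m-1)/m}$. So all moments of $T$ are bounded, and (A.3) and (A.4) give $E\mathsf H_m(T,Q)\to0$.

It remains to replace $Q$ by $q$. The functions $(u_i^2-Pu_i^2)/\tau_n$ satisfy (F1). By Markov's inequality, $P|u_i(\cdot\,;\mathcal D^F)-u_i(\cdot\,;\mathcal D)|\le P\omega_i+n^{-2}$ w.o.p. Hence they satisfy (F2) with the bounds $2(\omega_i+P\omega_i+n^{-2})$. By what we have just proved, $(Q-q)/\tau_n$ has bounded moments. Thus $Q-q\to0$ in every $L^k$, and the lemma follows. ∎

### A.3. Proof of Theorem 1

For use in Theorem 4 we prove slightly more. Let $h_i$ be real contrasts that do not depend on the $i$th entry of $\mathcal D$, have bands as in Definition 1, and satisfy

$$|h_i|\le b_n,\qquad P|\tilde h_i|\le b_nP\tilde h_i^2 \tag{A.5}$$

for some $b_n\ge1$. We prove (i) and (iii) assuming $V_n/\{b_n^6(1+n\varepsilon_n)^2\}\xrightarrow{P}\infty$, with the bound on the change of $\Xi_n$ strengthened to $o(b_n^{-1}\bar v_n^{-1/2})$.

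In the setting of Theorem 1, take the union of the two bands and $b_n=2$. Indeed, for independent copies $h,h'$ of an integer-valued variable,

$$E|h-Eh|\le E|h-h'|\le E(h-h')^2=2\,\mathrm{Var}(h).$$

Choose constants $v_n$ with $b_n^3(1+n\varepsilon_n)=o(\sqrt{v_n})$ and $V_n/v_n\xrightarrow{P}\infty$. Put $\bar V=\max(V_n,v_n)$. For a bounded Lipschitz function $\chi\ge0$ define

$$u_i=\rho(\mathcal D)\tilde h_i,\qquad \rho=\chi(\Xi_n)\bar V^{-1/2}.$$

For (i) and (ii) we take $\chi=1$. Condition (F1) holds with $\tau_n=Cb_n/\sqrt{v_n}$.

To check (F2), put $\varepsilon'=C_r\varepsilon_n+1/n$. By Markov's inequality and a union bound, the following holds w.o.p. for all $i$: the functions $h_i(\cdot\,;\mathcal D^F)$ and $h_i(\cdot\,;\mathcal D)$ differ on a set of probability at most $\varepsilon'$. On this event $Ph_i$ changes by at most $2b_n\varepsilon'$, and $V_n$ changes by at most $5b_n^2n\varepsilon'=o(\sqrt{v_n})$. Hence $\bar V^{-1/2}$ changes by at most $Cb_n^2n\varepsilon'\bar V^{-3/2}$. In case (iii) we also have $\bar V\le\bar v_n$ w.o.p. In both cases there are constants $\delta_n\to0$ such that, w.o.p.,

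$$|\rho(\mathcal D^F)-\rho(\mathcal D)|\le\delta_n/\{b_n\bar V(\mathcal D)\}.$$

Next, $h_i(\cdot\,;\mathcal D^F)=h_i(\cdot\,;\mathcal D^{F\setminus\{i\}})$. So Definition 1 applies to both choices of $\zeta$ in (F2), and we may take

$$\omega_i=Cb_nv_n^{-1/2}\big(1_{W_i}+\varepsilon'\big)+\delta_n|\tilde h_i|/(b_n\bar V).$$

By (A.5), $\sum_iP\omega_i\le Cb_nn\varepsilon'/\sqrt{v_n}+\delta_n\to0$. Thus the $u_i$ are admissible.

Put $T_n=n(\hat\Delta-\Delta^\circ)/\sqrt{\bar V}$. With probability tending to one, $\bar V=V_n$. Lemma 2 shows that $T_n$ has bounded moments. Since $\mathsf H_m(sx,s^2q)=s^m\mathsf H_m(x,q)$, it also gives

$$E[\chi(\Xi_n)^m\,\mathsf H_m(T_n,1)]\to0,\qquad m\ge1 .$$

For $\chi=1$, this says that the moments of $T_n$ converge to those of $N(0,1)$, which proves (i).

For (iii), let $(T,\Xi)$ be a subsequential limit. Letting $\chi$ decrease to indicators of closed sets gives $E[\mathsf H_m(T,1)\mid\Xi]=0$ for every $m\ge1$. So the conditional moments of $T$ given $\Xi$ are standard normal, and (iii) follows.

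For (ii), apply the construction with $\chi=1$ to the contrasts $h_i^2$. Admissibility did not use the assumption $V_n/v_n\to\infty$. With $N=\sum_iPh_i^2$, Lemma 2 gives $\hat N-N=O_P\{\max(N,v_n)^{1/2}\}$. Since $N\ge V_n$, we get $\hat N/N\xrightarrow{P}1$. Finally, $|Ph_i|\le Ph_i^2$ implies $N(1-\max_i|Ph_i|)\le V_n\le N$. ∎

### A.4. Proof of Theorem 2

Let $X$ be uniform on $[0,1]$ and $Y=1$. Write $v=v_n$ and $\psi(s)=1+\max\{-1/2,\min(s,1/2)\}$. The first procedure always predicts $1$. The second counts the number $k$ of its training inputs in $[0,2v/n]$, and predicts $-1$ exactly on $[0,t(k)]$, where

$$t(k)=\frac vn\,\psi\Big(\frac{k-2v}{\sqrt v}\Big).$$

Resampling $r$ points moves this threshold by at most $r\sqrt v/n$, which provides the bands. The bounds on $V_n$ follow from $1/2\le\psi\le3/2$.

Let $M$ be the count in the whole sample. The leave-one-out threshold is $t(M-1)$ for the $M$ inputs in $[0,2v/n]$, and $t(M)$ for the others. Hence

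$$n(\hat\Delta-\Delta^\circ)=\big[\#\{i:X_i\le t(M-1)\}-nt(M-1)\big]-(n-M)\{t(M)-t(M-1)\}.$$

The process $v^{-1/2}[\#\{i:X_i\le sv/n\}-sv]$, $0\le s\le2$, converges weakly to a Brownian motion $\mathbb B$. The statistic therefore converges to $\{\mathbb B(\psi)-\psi'\}/\sqrt\psi$, with $\psi$ and $\psi'$ evaluated at $\mathbb B(2)$.

We have $E[\mathbb B(\psi)\mid\mathbb B(2)]=\psi\,\mathbb B(2)/2$. Gaussian integration by parts gives $E[\sqrt\psi\,\mathbb B(2)/2]=E[\psi'/(2\sqrt\psi)]$. So the limit has mean $-E[\psi'/(2\sqrt\psi)]<0$. ∎

### A.5. Proof of Proposition 1

Let $O$ be the objective (1) with weights $G_i$, either all equal to one or independent $\mathrm{Exp}(1)$. We regard the weight as part of the observation. Fix a closed ball $\Theta$ around $\theta_0=\theta_{0L}$ on which $\nabla^2\mathcal R_L\succeq cI$ and $|w|\ge|w_0|/2$.

**Lemma 3** *Assume (L1) and (L2), and fix $\delta>0$. W.o.p., $O$ attains its minimum, all its minimizers lie in $\Theta$, and*

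$$|\theta-\theta'|\le C|s-s'|+n^{\delta-1}\quad\text{for all }\theta,\theta'\in\Theta,\ s\in\partial O(\theta),\ s'\in\partial O(\theta'). \tag{A.6}$$

**Proof.** On $\Theta$, the weighted loss and its Lipschitz constant in $\theta$ have moments of all orders. A finite net and Rosenthal's inequality show that, w.o.p., $\sup_\Theta|O-\mathcal R_L|$ is below any prescribed positive constant. Then $O$ is larger on the boundary of $\Theta$ than at $\theta_0$, and convexity gives the claims about minimizers.

Let $L''$ be the second derivative of $L$ as a measure. For $\theta\neq\theta'$ put $e=(\theta'-\theta)/|\theta'-\theta|$, and let $I$ be the open interval between $y\tilde x^T\theta$ and $y\tilde x^T\theta'$. Write $P_n$ for the empirical measure. Monotonicity of subgradients gives

$$e^T(s'-s)\ge P_n\big[G\,L''(I)\,|\tilde x^Te|\,1_{\mathcal E}\big],\qquad \mathcal E=\{|\tilde x|\le(\log n)^{2/3},\ G\le\log^2n\}.$$

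The function in brackets is an integral of the indicators of the sets

$$\mathcal A=\mathcal E\cap\{u\in I,\ |\tilde x^Te|>r_1,\ G>r_2\}$$

against $L''(du)\,dr_1\,dr_2$. The range of integration is $|u|\le C(\log n)^{2/3}$, $0\le r_1\le(\log n)^{2/3}$, $0\le r_2\le\log^2n$. By (L2), it has total mass $n^{o(1)}$.

These sets belong to a class whose VC dimension $d'$ depends only on $d$. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) states that, with probability at least $1-4e^{-t}$, every set in such a class satisfies

$$P\mathcal A-P_n\mathcal A\le2\big[P\mathcal A\,\{d'\log(2n+1)+t\}/n\big]^{1/2}.$$

Taking $t=\log^2n$ gives $P_n\mathcal A\ge P\mathcal A/2-Cn^{-1}\log^2n$ for all the sets, w.o.p.

We integrate this inequality. The event $\mathcal E$ holds w.o.p., so by the Cauchy–Schwarz inequality, removing $1_{\mathcal E}$ from the expectation costs $O(1/n)$. The margins have continuous laws, so they avoid the atoms of $L''$ almost surely. Therefore

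$$|s'-s|\ge\tfrac12e^T\{\nabla\mathcal R_L(\theta')-\nabla\mathcal R_L(\theta)\}-n^{-1+o(1)}\ge\tfrac c2|\theta'-\theta|-n^{-1+o(1)}.\qquad∎$$

The lemma applies to every training sample, as these have size at least $n/2$. It has two consequences.

(a) *W.o.p., resampling or deleting a bounded number of observations moves the fit by at most $Cn^{\delta-1}$.* Indeed, w.o.p. the new fit lies in $\Theta$, and each observation has subgradients of size $n^{o(1)}$ there. So the old objective has a subgradient of size $n^{-1+o(1)}$ at the new fit, and (A.6) applies.

(b) *On an event that holds w.o.p., $\sqrt n|\hat\theta-\theta_0|$ has bounded moments of all orders.* To see this, apply (A.6) to $\hat\theta$ and $\theta_0$. The gradient $\nabla O(\theta_0)$ is $O(\lambda_n)$ plus an average of centered independent vectors with all moments. In particular, $|\hat\theta-\theta_0|\le n^{-0.4}$ w.o.p.

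For part (i), take the band $\{x:|\tilde x^T\hat\theta|\le n^{2\delta-1}\}$ if $\hat\theta\in\Theta$, and the empty set otherwise. By (L1), all projections of $X$ on unit vectors have uniformly bounded densities, so the band has probability $O(n^{2\delta-1})$. Since $|\tilde X|\le\log n$ w.o.p., (a) shows that the label is unchanged outside the band. As $\delta$ is arbitrary, (i) follows.

For part (ii), all inputs have norm at most $C(\sqrt d+\log n)$ w.o.p. Strong convexity gives $|\hat w-\hat w^F|\le C_r(\sqrt d+\log n)/n$, as in Bousquet and Elisseeff (2002). Since the test input is independent of both fits, $|X^T(\hat w-\hat w^F)|\le C_r\varepsilon_n$ w.o.p., with $\varepsilon_n$ as stated.

The training average of $Y_iX_i$ has bounded norm w.o.p., so convexity gives $O(w)\ge L(0)-C|w|$. For a small fixed $s>0$ we have $O(s\mu)\le L(0)-c$ w.o.p. Thus $|\hat w|\ge c'$ w.o.p., for some $c'>0$. Take the band $\{x:|x^T\hat w|\le C_r\varepsilon_n\}$ when $|\hat w|\ge c'$, and the empty set otherwise. Its probability is $O(\varepsilon_n)$. ∎

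### A.6. Proof of Theorem 3

Write $x=s+t\nu$ with $s\in\mathcal S$. For $u=(u_b,u_w^T)^T$ with $|u|\le1/2$, the boundary of $\beta_0+u$ meets the normal line through $s$ at

$$t_u(s)=-\tilde s^Tu/(1+\nu^Tu_w).$$

Two such classifiers disagree exactly between their crossing points. Also,

$$D(\beta_0+u)-D(\beta_0)=\int_{\mathcal S}\int_0^{t_u(s)}\{2p(s+t\nu)-1\}\,g(s+t\nu)\,dt\,ds .$$

By (L1) and (L3), $g(s+t\nu)\le Ce^{-c|s|^2}$ and $|2p(s+t\nu)-1|\le C|t|$. Hence, for all $u$,

$$P(\beta_0+u\text{ and }\beta_0\text{ disagree})\le C|u|,\qquad|D(\beta_0+u)-D(\beta_0)|\le C|u|^2. \tag{A.7}$$

Dominated convergence gives, uniformly for bounded $u$ and $u'$,

$$\sqrt n\,P\big(\beta_0+n^{-1/2}u\text{ and }\beta_0+n^{-1/2}u'\text{ disagree}\big)\to\|u-u'\|_{\mathcal S}, \tag{A.8}$$

$$n\{D(\beta_0+n^{-1/2}u)-D(\beta_0)\}\to\int_{\mathcal S}(\tilde x^Tu)^2\,\partial_\nu p\ g\,dx. \tag{A.9}$$

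The linear expansion of convex M-estimators (Hjort and Pollard, 1993, Section 2) applies under (L1) and (L2), with or without weights. The penalty is negligible, and

$$\sqrt n(\hat\beta_j-\beta_0)=n^{-1/2}\sum_iG_i\varphi_j(Z_i)+o_P(1). \tag{A.10}$$

By (A.7) and (b), the variables $n\{D(\hat\beta_j)-D(\beta_0)\}$ are uniformly integrable. So (A.9) and (A.10) give (4), and $\Delta_{12}=O(1/n)$.

Let $\Xi_n$ list the vectors $\sqrt n(\hat\beta_j-\beta_0)$ for the full sample and, when $K$ is fixed, for the $K$ training samples. By (A.10), it has a normal limit. For fixed $K$, $\sqrt n$ times the difference of the two fits that omit fold $k$ converges to $\sqrt K(K-1)^{-1}\sum_{l\ne k}\Gamma_l$, jointly in $k$. For $K=n$, (a) shows that all leave-one-out fits are within $Cn^{-0.9}$ of the full fits w.o.p.

In both cases (A.7) gives $\max_i|Ph_i|=O_P(1/n)$, so $\Delta^\circ=O_P(1/n)$. By (A.8), $V_n/\sqrt n$ is a continuous function of $\Xi_n$ up to $o_P(1)$, and it converges to $\mathcal V$. This limit is positive by (L4).

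Proposition 1 allows $n\varepsilon_n=n^{0.1}$, so (2) holds. By (A.7) and (b), $V_n\le\bar v_n=n^{0.7}$ w.o.p. By (a), resampling one observation changes $\Xi_n$ by at most $Cn^{-0.4}=o(\bar v_n^{-1/2})$ w.o.p. All three parts of Theorem 1 therefore apply. Since $\Delta^\circ$ and $\Delta_{12}$ are $o_P(n^{-3/4})$, we obtain (3) and the independence. ∎

### A.7. Proof of Theorem 4

Let $h_{(i)}$ and $h^*_{(i)}$ be the contrasts of the unweighted and weighted fits that omit observation $i$. By (a), w.o.p. they agree with $h$ and $h^*$ at $Z_i$ unless $X_i$ lies in one of the bands of these four fits. That has probability $O(n^{-0.9})$. In particular, Theorem 3 with $K=n$ gives $\sum_i|h(Z_i)|=O_P(\sqrt n)$.

The average weight is $1+O_P(n^{-1/2})$, and all weights are at most $\log^2n$ w.o.p. Hence

$$\sqrt n\,W^*=\sum_ik_i(Z_i,G_i)+o_P(n^{1/4}),\qquad k_i(z,G)=\min(G,\log^2n)\,h^*_{(i)}(z)-h_{(i)}(z).$$

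We apply Section A.3 to the $k_i$, with observations $(Z_i,G_i)$ and $b_n=2\log^2n$. To check (A.5), take independent copies $k,k'$ of $k_i(Z,G)$, and condition on the four values of $h_{(i)}$ and $h^*_{(i)}$ involved. Then $k-k'$ is either a fixed integer, or it has a bounded absolute mean and a variance bounded away from zero. Thus $E|k-k'|\le CE(k-k')^2$, which gives (A.5) for large $n$.

Let $\Xi_n$ list the four normalized full-sample fits, weighted and unweighted. By (A.7), $\sum_iPk_i=O_P(1)$, and the sum of the variances is

$$V_n^*=\sum_i\big\{P(h^*_{(i)})^2+P(h^*_{(i)}-h_{(i)})^2\big\}+o_P(1).$$

By (A.10), the normalized differences between the two unweighted fits and between the two weighted fits converge jointly to $\Gamma$ and $\Gamma+\Gamma^*$. Here $\Gamma^*$ is an independent copy of $\Gamma$.

On a normal line we have $h=y(1\{t<t_2\}-1\{t<t_1\})$, where $t_1$ and $t_2$ are the crossing points. Rescale these by $\sqrt n$, and use the same letters for their limits. As in (A.8), $V_n^*/\sqrt n$ is a continuous function of $\Xi_n$ up to $o_P(1)$, and it converges to

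$$\mathcal V^*=\|\Gamma+\Gamma^*\|_{\mathcal S}+\int_{\mathcal S}g(s)\int\big(1\{t<t_2^*\}-1\{t<t_1^*\}-1\{t<t_2\}+1\{t<t_1\}\big)^2dt\,ds .$$

The expression in parentheses is an integer, so the inner integral is at least $|t_2^*-t_1^*-t_2+t_1|=|\tilde s^T\Gamma^*|$. Hence $\mathcal V^*\ge\|\Gamma+\Gamma^*\|_{\mathcal S}+\|\Gamma^*\|_{\mathcal S}$.

The remaining conditions of Section A.3 hold with $n\varepsilon_n=n^{0.1}$ and $\bar v_n=n^{0.7}$, as in Section A.6. So $n^{1/4}W^*\xrightarrow{d}\sqrt{\mathcal V^*}\,\xi$, with $\xi$ standard normal and independent of $\mathcal V^*$. Finally,

$$E\mathcal V^*\ge(1+\sqrt2)\,E\|\Gamma\|_{\mathcal S},\qquad E\mathcal V=\sqrt{K/(K-1)}\ E\|\Gamma\|_{\mathcal S}.$$

Conditional consistency would force the two unconditional limits to agree, which these formulas exclude. ∎

### A.8. Proof of Corollary 1

Condition (L1) is clear. Put $\nu=\mu/a$, and rotate the coordinates so that $Y\tilde X=(Y,T,T_\perp)$. The three components are independent, with $T\sim N(a,1)$ and $T_\perp\sim N(0,I_{d-1})$.

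By Jensen's inequality, $\mathcal R_L(b,s,w_\perp)\ge EL(sT)$, with equality when $b=0$ and $w_\perp=0$. The convex function $EL(sT)$ has derivative $aL'(0)<0$ at zero and tends to infinity as $s\to\infty$. So it has a minimizer $s_L>0$.

The risk is smooth where $w\ne0$. Let $\pi_L$ be the density of $s_LT$. The Hessian at $(0,s_L,0)$ is diagonal. Its entry for $T$ is $\int(u/s_L)^2\pi_L(u)L''(du)$, and its other entries equal $m_L=\int\pi_L(u)L''(du)$. Both are positive, because $L''$ has mass away from zero. This proves (L2). Condition (L3) follows from $p(x)=1/(1+e^{-2a\nu^Tx})$.

The intercept coordinate of $\varphi_L$ is $-YL'(s_LT)/(s_Lm_L)$. For two distinct listed losses, the functions $L'(s_L\,\cdot)$ are not proportional. This is clear when the losses are of different types. Within the LUM family, the hinge loss is the only one whose derivative vanishes on a half-line. For the others, $\gamma/(1-\gamma)$ is the position of the knot divided by its distance to the pole, and rescaling does not change this ratio. So the intercept coordinate of $\Gamma$ has positive variance, which gives (L4).

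On $\mathcal S$ we have $\partial_\nu p=a/2$, and $g$ is $(2\pi)^{-1/2}e^{-a^2/2}$ times the density of $X_{\mathcal S}$. The limit in (4) is therefore $\kappa B_j$.

Step 2 prefers $L_1$ with probability tending to one. By (3), the event that $L_2$ is selected corresponds in the limit to $\{\xi<0\}$ for minimum CV, and to $\{\xi<-z_{\alpha/2}\}$ for Algorithm 1 with fixed $\alpha$. Its probability tends to zero when $\alpha_n\to0$. The limiting events are independent of the limits of the two fits. The last claim now follows from (A.9) and the uniform integrability shown in Section A.6. ∎
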